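# Polynomial-Space Upper Bounds below $2^m$ for Bounded-Occurrence #SAT and below $2^n$ for Max-$k$-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inclusion–exclusion counts the models of any CNF formula with $m$ clauses in $O^*(2^m)$ time and polynomial space. We lower the base, while keeping polynomial space, for formulas in which every variable occurs at most $d$ times and clauses may have any length. For every fixed $d$ we give a deterministic polynomial-space algorithm that runs in $O^*(2^{(1-\varepsilon_d)m})$ time, where $\varepsilon_d>0$. For every fixed $k$, the same method solves Max-$k$-SAT on $n$ variables, with arbitrary integer weights, deterministically in $O^*(2^{(1-\varepsilon_k)n})$ time and polynomial space. The existence of such a polynomial-space algorithm had been open since 2004, even for unweighted Max-2-SAT. The constants are extremely small and tend to zero as $d$ and $k$ grow.

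## Introduction

The model counting problem #SAT asks how many assignments satisfy a given CNF formula. Its worst-case complexity can be measured by the number $n$ of variables or by the number $m$ of clauses. Zhou, Yin and Zhou (2010) took up the second measure. They gave polynomial-space branching algorithms for #2-SAT and #3-SAT, with the bound $O(1.1892^m)$ for #2-SAT. Peng, Sheng and Xiao (2025) reduced this base to $1.1082$.

For short clauses the base is now known to be 1. Preprints of OpenAI and Anthropic refuted the Exponential Time Hypothesis in 2026. For every fixed clause length, models can be counted in $2^{O(m/\sqrt{\log m})}$ time and polynomial space; see Gaspers (2026).

Long clauses are a different matter. Inclusion–exclusion handles all formulas in $O^*(2^m)$ time and polynomial space (Iwama 1989; Lozinskii 1992). Jain et al. (2026) ask when $2^m$ can be beaten, and study, among other cases, formulas in which each variable occurs at most $d$ times. Already for $d=2$, such a formula can have about $m^2$ essentially different variables, and the subexponential bound of Gaspers gives nothing. Inclusion–exclusion turns the formula into a dense constraint problem of arity $d$ on $m$ Boolean variables.

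For dense problems of this kind, beating the base 2 has required exponential memory. Williams (2005) solved Max-2-SAT by multiplying exponentially large matrices. Chan et al. (2026) beat the base 2 for Max-3-SAT, and Alman et al. (2026) did so for every Max-$k$-SAT. Both work through exponentially large hypergraphs. The savings of polynomial-space algorithms such as that of Sakai, Seto and Tamaki (2015) vanish as the density grows. Whether Max-2-SAT has a polynomial-space algorithm with base below 2 has been open since 2004 (Williams 2005; Woeginger 2008; see Kutzkov 2026 for a recent account).

This paper gives such algorithms for both parameters. All of the following are deterministic and use polynomial space.

- For fixed $d$, weighted #SAT with at most $d$ occurrences per variable takes $O^*(2^{(1-\varepsilon_d)m})$ time (Theorem 2).
- For fixed $r$, the Boolean solutions of $f=0$, or of $f\ge0$, can be counted in $O^*(2^{(1-\varepsilon_r)n})$ time. Here $f$ is any integer polynomial of degree at most $r$, with coefficients in binary (Theorem 3).
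- Consequently, weighted Max-$k$-SAT for fixed $k$, weighted Max-Cut and Subset Sum have algorithms with base below 2, and their solutions can be counted as well (Corollary 1).

The advance is the space bound. Our savings are far smaller than those known with exponential space, and the algorithms are not practical. For Subset Sum, randomized polynomial-space algorithms with time $O^*(2^{0.86n})$ are known (Bansal et al. 2018; Chen et al. 2022). We know of no earlier deterministic one with base below 2.

All results come from one algorithm, which sums $\exp(2\pi i f(x))$ over the Boolean cube. We write the summand as a product of phases, at most one per variable. On all but an exponentially small fraction of the points, this product is extremely close to a short combination of products of few phases. Each short product can be summed by solving problems of lower degree. The exceptional points are visited one by one.

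The split into a low-degree part and a few exceptions follows the work on probabilistic polynomials and matrix rigidity (Alman and Williams 2015, 2017; Alman, Chan and Williams 2016). Truncating a Taylor series in an auxiliary parameter is familiar from Barvinok (2016). The new ingredient is the *truncation principle* of Lemma 2. It reaches error $2^{-cn}$ with $2^{\gamma n}$ terms, for arbitrarily large $c$ and arbitrarily small $\gamma$, whatever the phases are. That error can be summed over the whole cube, so no table of intermediate values is needed.

## Problem Definitions

A formula $F$ is a conjunction of clauses $C_1,\dots,C_m$, each a disjunction of literals. Every literal $l$ has an integer weight $w(l)$. The weight of an assignment is the product of the weights of its true literals, and $M(F)$ is the total weight of the models. Ordinary model counting is the case $w\equiv1$. In *#$d$-occ-SAT*, every variable occurs in at most $d$ clauses.

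For $\xi\in\{0,1\}^m$, consider the assignments that falsify every clause $C_j$ with $\xi_j=1$. Their total weight factors over the variables, so inclusion–exclusion gives

$$M(F)=\sum_{\xi\in\{0,1\}^m}\ \prod_{j=1}^m(1-2\xi_j)\prod_{x}\Big(w(x)\prod_{j:\,x\in C_j}(1-\xi_j)+w(\neg x)\prod_{j:\,\neg x\in C_j}(1-\xi_j)\Big).\tag{1}$$

In *weighted Max-$k$-SAT*, each clause has at most $k$ literals and an integer weight. The task is to maximize the total weight of the satisfied clauses.

Polynomials on $\{0,1\}^n$ are multilinear and are given as lists of terms with rational coefficients. A function of at most $r$ Boolean variables is a polynomial of degree at most $r$. Its coefficients are integers if its values are. Put $\omega(v)=\exp(2\pi i v)$. The *exponential sum* of $f$ is

$$S(f)=\sum_{x\in\{0,1\}^n}\omega(f(x)).$$

We write $\#\{\cdot\}$ for the number of Boolean points that satisfy a condition. If $f$ is integer-valued and $|f|<q$ on the cube, for an integer $q$, then

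$$\#\{f=0\}=\frac1q\sum_{j=0}^{q-1}S(jf/q).\tag{2}$$

This way of saving space is standard (Lokshtanov and Nederlof 2010).

If $\alpha$ assigns some of the variables, then $f|_\alpha$ is the result of substituting $\alpha$ into $f$. We still regard it as a polynomial in all $n$ variables. Hence, for every set $V$ of variables,

$$S(f)=2^{-|V|}\sum_{\alpha\in\{0,1\}^V}S(f|_\alpha).\tag{3}$$

### The Complexity Measure

We count bit operations. The input length $L$ is at least the number of variables and of clauses. The notation $O^*$ hides a polynomial in $L$, and polynomial space means space polynomial in $L$. Both polynomials may depend on the fixed parameters $c,d,k,r$.

## Algorithm for Exponential Sums

### Preliminaries

Fix an integer $c\ge1$, called the *accuracy*, and a rational $0<\gamma\le1/4$. Choose an integer $a\ge1000$ such that

$$\big(4(c+4)^2a^5\big)^{4/a}\le2^\gamma.\tag{4}$$

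Such an $a$ exists because the left side tends to 1. Condition (4) implies $4/a\le\gamma$. Define the constants

$$\rho=(c+4)a,\qquad R=2^\rho,\qquad \Delta=\rho a^2 .$$

It is essential that $\Delta$ is polynomial in $a$, although $R$ is exponential in $a$.

We need a trigonometric polynomial that is very close to $y$ on most of $[-\pi,\pi]$. Let $\beta_k=\binom{2\Delta}{\Delta+k}/\binom{2\Delta}{\Delta}\le1$. Take the de la Vallée Poussin kernel centred at $\pi$,

$$\kappa(y)=\frac{4^\Delta}{\binom{2\Delta}{\Delta}}\sin^{2\Delta}(y/2)=1+2\sum_{k=1}^\Delta(-1)^k\beta_k\cos ky,$$

and put

$$\varphi(y)=y-\int_0^y\kappa(v)\,dv=2\sum_{k=1}^\Delta(-1)^{k-1}\beta_k\frac{\sin ky}{k},\qquad \psi(y)=e^{i(y-\varphi(y))}-1 .$$

Both $\varphi$ and $\psi$ are entire and have period $2\pi$. Let $I$ be the arc $[\pi-\pi/a,\ \pi+\pi/a)$, taken modulo $2\pi$.

**Lemma 1.**

(a) For real $y$, we have $|\varphi(y)|\le\pi$ and $|\psi(y)|\le2$.

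(b) For real $y\notin I$, we have $|\psi(y)|\le1/R$.

(c) For complex $y$ with $|\operatorname{Im}y|\le1/\Delta$, we have $|\varphi(y)|+|\psi(y)|\le2^{15}$.

*Proof.* (a) The kernel is nonnegative and its integral over $[0,\pi]$ is $\pi$. So for $y\in[0,\pi]$, the value $\varphi(y)$ is a difference of two numbers in $[0,\pi]$. Oddness and periodicity give the bound for all real $y$. The bound on $\psi$ holds because $\varphi(y)$ is real.

(b) We may assume $|y|\le\pi-\pi/a$. Between $0$ and $y$ we have $\sin^2(v/2)\le\cos^2(\pi/2a)\le e^{-2/a^2}$. Also $4^\Delta/\binom{2\Delta}{\Delta}\le2\Delta+1\le\rho^3$. Since $\rho\ge5000$,

$$|\psi(y)|\le|y-\varphi(y)|\le\pi\rho^3e^{-2\rho}\le e^{-\rho}\le 1/R .$$

(c) In this strip, $|\cos ky|\le e$ for $k\le\Delta$, so $|\varphi'|\le2e\Delta$. Together with (a), this gives $|\varphi|\le\pi+2e<9$. Hence $|\psi|\le e^{10}+1$, and $e^{10}+10<2^{15}$. ∎

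### Helpful Principle and Function

Let $n\ge a$ and $1\le B\le n$. Put

$$D=\lceil3n/a\rceil,\qquad \Lambda=2(c+4)\Delta n .$$

Then $D\le4n/a\le\gamma n$. Let $\Theta$ be the set of vectors $\theta\in\mathbb Z^B$ that have at most $D$ nonzero entries and satisfy $\|\theta\|_1\le\Lambda$.

For $y=(y_1,\dots,y_B)$, define

$$H(t,y)=\prod_{b=1}^B e^{it\varphi(y_b)}\big(1+t\psi(y_b)\big),\qquad P(y)=\sum_{j=0}^D[t^j]\,H(t,y),$$

where $[t^j]$ denotes the $j$th Taylor coefficient at $t=0$. By the definition of $\psi$,

$$H(1,y)=e^{i(y_1+\dots+y_B)}.$$

Write $\widehat P(\theta)$ for the Fourier coefficients of the periodic function $P$.

Let $\chi(y)=1-1/a$ for $y\in I$, and $\chi(y)=-1/a$ otherwise. The functions $\varphi$, $-\varphi$ and $\chi$ are the three *tests*. A vector $y\in\mathbb R^B$ is *typical* if $\sum_b\tau(y_b)\le n/R$ for each test $\tau$.

**Lemma 2 (truncation principle).**

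(a) If $y$ is typical, then $|e^{i(y_1+\dots+y_B)}-P(y)|\le2^{-cn}$.

(b) $|\Theta|\le2^{\gamma n}$.

(c) Every $\theta$ satisfies $|\widehat P(\theta)|\le2^n$, and every $y\in\mathbb R^B$ satisfies

$$\Big|P(y)-\sum_{\theta\in\Theta}\widehat P(\theta)e^{i\theta\cdot y}\Big|\le2^{-cn}.$$

(d) The numbers $P(y)$ for $y\in2\pi\mathbb Q^B$, and $\widehat P(\theta)$ for $\theta\in\Theta$, can be computed to any polynomial number of bits in polynomial time.

*Proof.* (a) A typical $y$ satisfies $|\sum_b\varphi(y_b)|\le n/R$. At most $B/a+n/R\le2n/a$ of its entries lie in $I$. Let $|t|=R$. By Lemma 1, the factor $1+t\psi(y_b)$ has modulus at most $3R$ if $y_b\in I$, and at most $2$ otherwise. Therefore

$$|H(t,y)|\le e^n\,2^n\,(3R)^{2n/a}\le8^nR^{2n/a}.$$

The function $H$ is entire in $t$. Cauchy's estimate gives

$$|H(1,y)-P(y)|\le8^nR^{2n/a}\sum_{j>D}R^{-j}\le8^nR^{-n/a}=2^{-(c+1)n}.$$

(b) At most $\binom nj2^j\binom\Lambda j$ vectors of $\Theta$ have exactly $j$ nonzero entries. We use $\sum_{j\le D}\binom Nj\le(eN/D)^D$ for $N\ge D$, and $en/D\le a$. Then, by (4),

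$$|\Theta|\le\Big(2\cdot\frac{en}D\cdot\frac{e\Lambda}D\Big)^D\le\big(4(c+4)^2a^5\big)^D\le2^{\gamma n}.$$

(c) Each of the $B$ factors of $H$ equals $1$ at $t=0$. So $[t^j]H$ is a sum of functions that each depend on at most $j$ entries of $y$. It follows that $\widehat P(\theta)=0$ whenever $\theta$ has more than $D$ nonzero entries.

Suppose that $|\operatorname{Im}y_b|\le1/\Delta$ for all $b$. For $|t|=2^{-16}$, Lemma 1(c) gives $|H(t,y)|\le e^{n/2}$. By Cauchy's estimate,

$$|P(y)|\le e^{n/2}\,2^{16D+1}\le2^n,$$

because $D\le n/250$ and $n\ge1000$. In the integral that defines $\widehat P(\theta)$, move each $y_b$ by $-i\operatorname{sgn}(\theta_b)/\Delta$. This yields

$$|\widehat P(\theta)|\le2^ne^{-\|\theta\|_1/\Delta}.$$

In particular, the Fourier series converges absolutely to $P$. Since $\sum_{k\ne0}e^{-|k|/(2\Delta)}\le4\Delta$, we obtain

$$\sum_{\theta\notin\Theta}|\widehat P(\theta)|\le2^ne^{-\Lambda/(2\Delta)}\sum_{j\le D}\binom nj(4\Delta)^j\le2^ne^{-(c+4)n}(4a\Delta)^D .$$

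By (4) we have $(4a\Delta)^D\le2^{\gamma n}$, so the right side is at most $2^{-cn}$.

(d) Write $e^{it\varphi}(1+t\psi)=\sum_j\eta_jt^j$, where $\eta_0=1$ and

$$\eta_j=\frac{(i\varphi)^j}{j!}+\psi\,\frac{(i\varphi)^{j-1}}{(j-1)!}\qquad(j\ge1).$$

Then $P(y)$ is the sum of the first $D+1$ coefficients of $\prod_b\sum_{j\le D}\eta_j(y_b)t^j$. Likewise, $\widehat P(\theta)$ is the sum of the first $D+1$ coefficients of $\prod_b\sum_{j\le D}\widehat{\eta_j}(\theta_b)t^j$.

Replace $e^{-i\varphi}$ in $\psi$ by its Taylor polynomial of degree $k$ in $\varphi$. This turns $\eta_j$ into an explicit trigonometric polynomial of degree $O(j+k)$. The error on the real line is $O(\pi^k/k!)$. On the real line we also have $\sum_j|\eta_j|\le3e^\pi$, so forming the products loses only polynomially many bits. Polynomial $k$ and polynomial working precision therefore suffice. ∎

To use the principle, most of the vectors that arise must be typical. Let $g_1,\dots,g_B$ be polynomials on $\{0,1\}^B$. For constants $\sigma_1,\dots,\sigma_B$, put

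$$y_b(u)=2\pi\big(g_b(u)+\sigma_b\big),\qquad W_k=\sum_{u\in\{0,1\}^B}\ \sum_{\tau\in\{\varphi,-\varphi,\chi\}}\exp\Big(\lambda\sum_{b\le k}\tau(y_b(u))\Big),$$

where $\lambda=1/(20R)$. The function in Figure 1 chooses the constants by the method of pessimistic estimators (Raghavan 1988).

---

Function $\mathit{Shift}(g_1,\dots,g_B)$

1. For $k=1,\dots,B$: estimate $W_k$ for each $\sigma_k\in\{0,\frac1{2\Delta},\dots,\frac{2\Delta-1}{2\Delta}\}$, and keep the value with the smallest estimate.
2. Return $\sigma_1,\dots,\sigma_B$.

---

Figure 1: Function *Shift*

Once the constants are fixed, we classify a point $u$ as follows. Estimate the three sums $\sum_b\tau(y_b(u))$ with error at most $n/(4R)$. Call $u$ *marked* if some estimate is at least $3n/(4R)$. This takes polynomial time, and $y(u)$ is typical for every unmarked $u$.

**Lemma 3.** *Shift* runs in $O^*(2^B)$ time and polynomial space. For its output, at most $3\cdot2^Be^{-n/(80R^2)}$ points are marked.

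*Proof.* Each $W_k$ is accumulated in one pass over the points $u$. Membership of $y_b(u)$ in $I$ is decided exactly, since $y_b(u)/2\pi$ is rational. This gives the time and space bounds.

Fix $u$ and choose $\sigma_k$ uniformly at random. Then $\varphi(y_k(u))$ has mean zero, because no frequency of $\varphi$ is a multiple of $2\Delta$. Also $\chi(y_k(u))$ has mean zero, because exactly $2\Delta/a$ of the $2\Delta$ choices fall in the half-open arc $I$.

Every test takes values in $[-\pi,\pi]$. By Hoeffding's lemma, a mean-zero variable $X$ in this range satisfies $\mathbb E\,e^{\lambda X}\le e^{\pi^2\lambda^2/2}$. So some choice of $\sigma_k$ gives $W_k\le e^{\pi^2\lambda^2/2}W_{k-1}$. Since $\pi^2/2<5$, estimates with a small constant relative error ensure $W_k\le e^{5\lambda^2}W_{k-1}$. Thus $W_B\le3\cdot2^Be^{5\lambda^2n}$.

Each marked point contributes at least $e^{\lambda n/(2R)}$ to $W_B$. The bound follows from $5\lambda^2-\lambda/(2R)=-1/(80R^2)$. ∎

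### Algorithm $ES$ for Computing Exponential Sums

Algorithm $ES(f,r,c)$ in Figure 2 approximates $S(f)$ for a polynomial $f$ of degree at most $r$. Its savings $\varepsilon(r,c)$ are defined by induction on $r$, starting from $\varepsilon(1,c)=1$. For $r\ge2$, take the constants of the preceding subsections for accuracy $c+2$ and $\gamma=\varepsilon(r-1,c+3)/4$. Then set

$$\varepsilon(r,c)=1/(80R^2).$$

Since $R\ge a\ge4/\gamma$, we have $\varepsilon(r,c)\le\gamma$.

---

Algorithm $ES(f,r,c)$

Case 1: $r=1$, say $f=v_0+\sum_jv_jx_j$. Return $\omega(v_0)\prod_j(1+\omega(v_j))$.

Case 2: $n<a$. Return $S(f)$, summed directly.

Case 3: Otherwise, let $B=n-\lceil\gamma n\rceil$, $u=(x_1,\dots,x_B)$ and $z=(x_{B+1},\dots,x_n)$.

1. For $b\le B$, let $g_b$ be the sum of the terms of $f$ that contain no variable of $z$ and whose lowest-numbered variable is $x_b$.
2. Let $(\sigma_b)=\mathit{Shift}(g_1,\dots,g_B)$ and $f_0=f-\sum_b(g_b+\sigma_b)$.
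3. For $\theta\in\Theta$, let $f_\theta=f_0+\sum_b\theta_b(g_b+\sigma_b)$. Let $V_\theta$ consist of the variables of $z$ and all $x_b$ with $\theta_b\ne0$. Accumulate
$$A=\sum_{\theta\in\Theta}\widehat P(\theta)\,2^{-|V_\theta|}\sum_{\alpha\in\{0,1\}^{V_\theta}}ES(f_\theta|_\alpha,\ r-1,\ c+3).$$
4. Run through all $u$, and through all $z$ only when $u$ is marked. Accumulate
$$E=\sum_{u\text{ marked}}\ \sum_z\Big(\omega(f(u,z))-\omega(f_0(u,z))\,P(y(u))\Big).$$
5. Return $A+E$.

---

Figure 2: $ES$ Algorithm

**Theorem 1.** Fix integers $r,c\ge1$. For every rational polynomial $f$ of degree at most $r$ in $n$ variables, $ES(f,r,c)$ computes $S(f)$ with additive error at most $2^{-cn}$. It runs in $O^*(2^{(1-\varepsilon(r,c))n})$ time and polynomial space.

*Proof.* We use induction on $r$, for all $c$ at once.

Cases 1 and 2 take polynomial time when computed to $O(n)$ bits.

Case 3, the recursive calls. Every nonconstant term of $f_0$ contains a variable of $z$, and every term of $g_b$ contains $x_b$. So every nonconstant term of $f_\theta$ contains a variable of $V_\theta$. Hence $f_\theta|_\alpha$ has degree at most $r-1$. Its encoding has polynomial length, since $|\theta_b|\le\Lambda=O(n)$.

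Case 3, the error. Let $T(y)=\sum_{\theta\in\Theta}\widehat P(\theta)e^{i\theta\cdot y}$. Let $A_0$ be the value that $A$ would have if the recursive calls were exact. By (3),

$$A_0=\sum_{\theta\in\Theta}\widehat P(\theta)S(f_\theta)=\sum_{u,z}\omega(f_0(u,z))\,T(y(u)).$$

Since $\omega(f)=\omega(f_0)\,e^{i\sum_by_b(u)}$, we get

$$S(f)-A_0-E=\sum_{u\text{ unmarked}}\sum_z\omega(f_0)\big(e^{i\sum_by_b(u)}-P(y(u))\big)+\sum_{u,z}\omega(f_0)\big(P(y(u))-T(y(u))\big).$$

Apply Lemma 2(a) and (c) with accuracy $c+2$. Each of the two sums has modulus at most $2^n2^{-(c+2)n}=2^{-(c+1)n}$. By induction and Lemma 2(b) and (c),

$$|A-A_0|\le2^{\gamma n}\,2^n\,2^{-(c+3)n}\le2^{-(c+1)n}.$$

The sums $A$ and $E$ have $2^{O(n)}$ summands, each a product of factors of modulus $2^{O(n)}$. Computing these factors to $O(n)$ bits, by Lemma 2(d), keeps the total rounding error below $2^{-(c+1)n}$. Altogether the error is at most $4\cdot2^{-(c+1)n}\le2^{-cn}$.

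Case 3, the time. Step 2 and the classification of all $u$ take $O^*(2^{(1-\gamma)n})$ time. We have $|V_\theta|\le2\gamma n+1$, so Step 3 makes at most $2^{3\gamma n+1}$ calls. By the choice of $\gamma$, each call takes $O^*(2^{(1-4\gamma)n})$ time. Step 3 therefore takes $O^*(2^{(1-\gamma)n})$ time. By Lemma 3, the sum $E$ has at most $3\cdot2^ne^{-n/(80R^2)}$ summands, each computed in polynomial time. All these bounds are $O^*(2^{(1-\varepsilon(r,c))n})$.

Case 3, the space. The set $\Theta$ can be listed in lexicographic order with polynomial delay. A call stores only its polynomials, the shifts, its loop counters and its running sums. The recursion has depth $r$. ∎

For $n\ge2$ and $c=1$ the error is at most $1/4$. Rounding the right side of (2) therefore gives an exact count.

**Lemma 4.** Fix $r$. Let $f$ be an integer polynomial of degree at most $r$, and let $q$ be a given integer with $|f|<q$ on $\{0,1\}^n$. Then $\#\{f=0\}$ can be computed in $O^*(q\,2^{(1-\varepsilon(r,1))n})$ time and polynomial space.

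## Algorithms for #SAT and Max-$k$-SAT

### Algorithm $MC$ for Solving #$d$-occ-SAT

For an instance of #$d$-occ-SAT, equation (1) has the form

$$Z=\sum_{\xi\in\{0,1\}^m}\ \prod_{j=1}^s h_j(\xi),\tag{5}$$

where each $h_j$ is an integer-valued function of at most $d$ coordinates, given by its table. Algorithm $MC$ in Figure 3 evaluates any such sum. It works modulo small primes, where discrete logarithms turn the product into a polynomial of degree at most $d$. In the figure, $L$ is the encoding length of (5).

---

Algorithm $MC(h_1,\dots,h_s)$

1. For each of the first $m+L+2$ primes $p$:
   - Find a primitive root $g$ modulo $p$.
   - If $p$ divides $h_j(\xi)$, let $\ell_j(\xi)=sp$. Otherwise let $\ell_j(\xi)\in\{0,\dots,p-2\}$ satisfy $g^{\ell_j(\xi)}\equiv h_j(\xi)\pmod p$.
   - Put $f=\sum_j\ell_j$, and compute $Z_p=\sum_{v=0}^{sp-1}g^v\,\#\{f=v\}\bmod p$ by Lemma 4.
2. Return the integer of least absolute value that is congruent to $Z_p$ modulo each $p$.

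---

Figure 3: $MC$ Algorithm

### Complexity Analysis

**Theorem 2.** Fix $d\ge1$. Every sum of the form (5) can be computed deterministically in $O^*(2^{(1-\varepsilon(d,1))m})$ time and polynomial space. In particular, this holds for weighted #$d$-occ-SAT with $m$ clauses of any length.

*Proof.* Fix $p$ and $\xi$. If $p$ divides some $h_j(\xi)$, then the product in (5) vanishes modulo $p$ and $f(\xi)\ge sp$. Otherwise $f(\xi)<sp$, and the product is congruent to $g^{f(\xi)}$. Hence $Z_p\equiv Z\pmod p$. We have $|Z|\le2^{m+L}$, and the product of the primes is at least $2^{m+L+2}$. So Step 2 returns $Z$.

The primes are polynomially bounded, so exhaustive search finds the primitive roots and logarithms in polynomial time. Each $f-v$ has degree at most $d$ and absolute value at most $s^2p$. The algorithm thus uses Lemma 4 polynomially many times, with $m$ variables and polynomially bounded $q$. ∎

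Lemma 4 already solves Max-$k$-SAT with polynomially bounded weights. We now remove the restriction on the weights by combining three known devices:

- choosing primes by counting false positives (Chan and Lewenstein 2015);
- merging equations into a sum of squares (Abboud, Lewi and Williams 2014);
- reducing an inequality to equations bit by bit (Nederlof, van Leeuwen and van der Zwaan 2012).

**Theorem 3.** Fix $r\ge1$ and let $\delta=\varepsilon(2r,1)/4$. Let $f$ be an integer polynomial of degree at most $r$ in $n$ variables, with coefficients in binary. Then $\#\{f=0\}$ and $\#\{f\ge0\}$ can be computed deterministically in $O^*(2^{(1-\delta)n})$ time and polynomial space.

*Proof.* Let $s=(n+1)^r$, an upper bound on the number of terms. The coefficients and values of $f$ have absolute value below $2^L$.

Case 1: counting the solutions of $f=0$. If $L>2^{\delta n/2}$, exhaustive search is polynomial in $L$. Otherwise, let $\mathcal P$ consist of the first $\lceil2^{\delta n}\rceil$ primes. They are at most $O(n2^{\delta n})$, and can be listed in polynomial space and $O^*(2^{2\delta n})$ time. Let $J=\lfloor2/\delta\rfloor+1$. For $j\le J$, let $X(p_1,\dots,p_j)$ be the number of points at which all of $p_1,\dots,p_j\in\mathcal P$ divide $f$.

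To compute $X$, reduce the coefficients of $f$ modulo $p_l$ into $\{0,\dots,p_l-1\}$. This gives a polynomial $f^{(l)}$ with values in $[0,sp_l)$. Then

$$X(p_1,\dots,p_j)=\sum_{0\le k_1,\dots,k_j<s}\#\Big\{\sum_{l=1}^j\big(f^{(l)}-k_lp_l\big)^2=0\Big\}.$$

There are at most $s^J$ summands, which is polynomial in $n$. Each involves a polynomial of degree at most $2r$ with values $O^*(2^{2\delta n})$. By Lemma 4, one value of $X$ takes $O^*(2^{(1-2\delta)n})$ time.

Choose $p_1,\dots,p_J$ in turn, each minimizing $X$ given the earlier choices. Call a point *false* if $X$ counts it although $f\ne0$ there. Minimizing $X$ minimizes the number of false points. A nonzero value of $f$ has at most $L$ prime divisors. So a random prime of $\mathcal P$ keeps a given point false with probability at most $2^{-\delta n/2}$. Each choice therefore multiplies the number of false points by at most $2^{-\delta n/2}$.

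After $J$ choices fewer than one false point remains, so $X=\#\{f=0\}$. We evaluated $X$ at most $J|\mathcal P|$ times, which takes $O^*(2^{(1-\delta)n})$ time in total.

Case 2: counting the solutions of $f\ge0$. For $0\le k\le L$, obtain $f_k$ by replacing each coefficient $v$ of $f$, including the constant, with $\lfloor v/2^k\rfloor$. Then $f_0=f$ and $f_k=2f_{k+1}+e_k$, where $e_k$ has coefficients in $\{0,1\}$. Thus $0\le e_k\le s$ on the cube, and $f_{k+1}\ge0$ implies $f_k\ge0$. The coefficients of $f_L$ lie in $\{0,-1\}$. It follows that

$$\#\{f\ge0\}=\#\{f_L=0\}+\sum_{k=0}^{L-1}\#\{f_k\ge0>f_{k+1}\}.$$

The condition $f_k\ge0>f_{k+1}$ holds exactly when $f_{k+1}=-v$ and $e_k=v'$ for some integers with $v\ge1$ and $2v\le v'\le s$. Since $|e_k-v'|\le s$, these two equations are equivalent to

$$(s+1)(f_{k+1}+v)+(e_k-v')=0 .$$

This equation has degree at most $r$. So $O(Ls^2)$ applications of Case 1 suffice. ∎

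**Corollary 1.** For each of the following tasks there are an $\varepsilon>0$ and a deterministic algorithm that uses $O^*(2^{(1-\varepsilon)n})$ time and polynomial space. All weights are integers in binary.

(a) For fixed $k$, find an optimal assignment of a weighted Max-$k$-SAT instance on $n$ variables, and count the optimal assignments.

(b) Find and count the maximum-weight cuts of a graph on $n$ vertices.

(c) Count the solutions of a Subset Sum instance with $n$ numbers, and find one if any exists.

*Proof.* In (a), the satisfied weight is an integer polynomial $f$ of degree at most $k$. Binary search with $\#\{f-v\ge0\}$ finds the optimum $v$, and $\#\{f=v\}$ counts the optimal assignments. Fixing the variables one at a time, while this count stays positive, produces one of them.

In (b), the weight of a cut is the quadratic polynomial $\sum_{j<l}w_{jl}(x_j+x_l-2x_jx_l)$, and the same procedure applies. Task (c) is Theorem 3 with $r=1$, again followed by fixing variables. ∎

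## Conclusion

For every fixed bound on the occurrences of a variable, model counting has a deterministic polynomial-space algorithm with base below 2 in the number of clauses. For every fixed $k$, the same holds for weighted Max-$k$-SAT in the number of variables. Both results follow from the truncation principle, which is accurate enough to replace stored tables by running sums.

We have not tried to optimize the savings. With $a=1000$, the proof gives $\varepsilon(2,1)=2^{-14000}/80$, and each further degree adds another exponential to $1/\varepsilon$. Substantial savings in polynomial space remain to be found. Our method also gives no base below 2 in $m$ when variables may occur arbitrarily often.
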